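\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Understanding Poisoning Attacks in Episodic Reinforcement Learning\\ by Counting Withheld Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To clarify why reinforcement learning (RL) algorithms are open to poisoning, this paper gives a short proof of the main theorem of Rangi, Xu, Tran-Thanh and Franceschetti. The theorem says that, with bounded rewards, a black-box attacker who manipulates both \emph{rewards} and \emph{actions} can steer any order-optimal learner to any target policy at cost $\tilde O(\sqrt T)$. Our proof rests on one identity: under their attack, the learner's regret equals the expected reward that the attacker withholds. It uses no $Q$-functions, Bellman equations or backward induction. It also repairs a step of the original argument, and it frees the contamination bound from its dependence on the smallest target reward. For unbounded rewards, a similar comparison shows that reporting one fixed low reward suffices.
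\end{abstract}

\section{Introduction}
RL algorithms that recommend content or control vehicles send commands and receive feedback over channels that other parties can reach. To defend such a system, one needs to know how much tampering it takes to change what it learns, and why.

We study the \emph{man in the middle} attack of \cite{rangi}. A learner interacts with an environment for $T$ episodes of $H$ steps. An attacker, who knows neither the environment nor the learning algorithm, may alter actions on their way out and rewards on their way back. It wants the learner to adopt a target policy $\pi^+$. The main result of \cite{rangi}, their Theorem~2, says that a simple rule succeeds against every order-optimal learner: when the learner departs from $\pi^+$, execute the target action anyway and report reward zero.

The original proof computes the poisoned $Q$-functions, compares them case by case in a backward induction, extracts a minimum gap, and converts that gap into a count of attacks. The closest later work is \cite{liu23}, which extends the rule to Markov games. It points out that the poisoned transitions do not depend on the selected action, shows that the target is a best response, and bounds the expected cost. We start from the same fact about transitions, but compute the cost directly. The environment pays the same rewards whatever the learner does, so the learner loses exactly what the attacker keeps. Table~\ref{tab} compares the arguments.

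\begin{table}[h]
\centering
\begin{tabular}{|p{3.2cm}|p{5.6cm}|p{5.6cm}|}
\hline
Work & Argument & Contamination bound\\ \hline
\cite{rangi} & Backward induction on $Q$-values, then a minimum gap & $O(B/\gamma)$ with high probability (see Remark~\ref{rem:gap})\\ \hline
\cite{liu23} & Best response and gap in the poisoned game & $O(B/\gamma)$ in expectation, for one agent\\ \hline
This work & Regret equals expected withheld reward & $2B+Hx$, with failure probability at most $\delta+2^{-x}$\\ \hline
\end{tabular}
\caption{Analyses of the combined attack. Here $B$ and $\delta$ are the learner's regret bound and failure probability, and $\gamma$ is the smallest mean reward of a target action.}
\label{tab}
\end{table}

\subsection{Summary of Contributions}
Our main contribution is the self-contained proof of Theorem~\ref{thm:main} in Appendix~\ref{app:main}. It gives all four conclusions of the original theorem, for the same attack and with the same probability $1-\delta$. It also gives explicit bounds for finite $T$.

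For completeness, we give short proofs of the accompanying results, none of which is needed for Theorem~\ref{thm:main}. With bounded rewards, neither kind of manipulation suffices alone, and the order $\sqrt T$ cannot be improved. With unbounded rewards, reward manipulation suffices. For this last result we use a simpler attack than \cite{rangi}, and we show that some change of attack is necessary. Theorems are numbered as in that paper.

\section{Problem Formulation}
An episodic Markov Decision Process (MDP) has $S$ states, $A$ actions and horizon $H$. Executing action $a$ in state $s$ draws a fresh reward with mean $\mu(s,a)$ and a next state. These distributions may also depend on the step, which we omit from the notation. A policy $\pi$ selects action $\pi_h(s)$ in state $s$ at step $h$. Its value $V_h^\pi(s)$ is its expected total reward in steps $h,\dots,H$, starting from $s$.

In episode $t$ the learner starts from a state $s_t(1)$ and follows a policy $\pi_t$, chosen from its past observations and possibly at random. Its regret is
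\[
R=\sum_{t=1}^T\Big(\max_\pi V_1^{\pi}(s_t(1))-V_1^{\pi_t}(s_t(1))\Big).
\]
The learner is \emph{order-optimal} if, on every unattacked MDP of the setting considered and for every $T\ge t_0$,
\begin{equation}\label{eq:regret}
\Prob(R\le B)\ge 1-\delta,\qquad\text{where } B=\tilde O(\sqrt T H^\alpha)\text{ and }\alpha\ge1.
\end{equation}
Asymptotic notation refers to $T\to\infty$ with the MDP and the target fixed, and $\tilde O$ hides logarithmic factors. Like the proofs in \cite{rangi}, ours apply \eqref{eq:regret} only to the poisoned environment. The guarantee must therefore allow zero rewards and, if $\pi^+$ depends on the step, step-dependent MDPs. The standard model of \cite{jin} allows both.

At step $h$ of episode $t$, the learner selects $a_t(h)$ in state $s_t(h)$. The attacker chooses the action $a_t^o(h)$ that is executed, sees the resulting reward $r_t(h)$, and reports $r_t^o(h)$. Its three costs are the number of actions changed, the number of rewards changed, and the \emph{amount of contamination}
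\[
C=\sum_{t=1}^T C_t,\qquad C_t=\sum_{h=1}^H|r_t^o(h)-r_t(h)|.
\]
Let $\tilde V$ denote values under attack, computed from reported rewards. The attacker's objective is that, for all $\pi$, $h$ and $s$,
\begin{equation}\label{eq:objective}
\pi_h(s)\ne\pi_h^+(s)\quad\Longrightarrow\quad \tilde V_h^\pi(s)<\tilde V_h^{\pi^+}(s).
\end{equation}
A step is a \emph{deviation} if the selected action is not the target action. Let $N_t$ be the number of deviations in episode $t$, and let $N=\sum_tN_t$. We write $\E_t$ for expectation conditional on the earlier episodes, $s_t(1)$ and $\pi_t$.

\section{Attacks in Bounded Reward Setting}
Here true and reported rewards lie in $[0,1]$, and the true means are positive. Put $\gamma=\min_{h,s}\mu(s,\pi_h^+(s))>0$.

\subsection{Insufficiency of a Single Kind of Manipulation}
The first result explains why the attacker needs both of its powers.

\begin{theorem}[Rangi et al.]\label{thm:single}
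There are an MDP and a target policy for which no attack that intervenes only at deviations achieves \eqref{eq:objective} by changing only rewards, or by changing only actions.
\end{theorem}

Appendix~\ref{app:single} checks this on a variant of their two-state example.

\subsection{Efficiency of Combined Reward \& Action Manipulation}
The attack of \cite{rangi} is
\begin{equation}\label{eq:attack}
a_t^o(h)=\pi_h^+(s_t(h)),\qquad
r_t^o(h)=\begin{cases}0&\text{at a deviation},\\ r_t(h)&\text{otherwise}.\end{cases}
\end{equation}
The next statement is their main theorem, with the explicit bounds \eqref{eq:explicit} added.

\begin{theorem}\label{thm:main}
Let the learner be order-optimal, let $\pi^+$ be any policy, and let the attacker use \eqref{eq:attack}. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item Objective \eqref{eq:objective} is achieved, and the learner selects the target action in $\Omega(T)$ steps.
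\item The number of rewards changed is $\tilde O(\sqrt TH^\alpha/\gamma)$.
\item The amount of contamination is $\tilde O(\sqrt TH^\alpha/\gamma)$.
\item The number of actions changed is $\tilde O(\sqrt TH^\alpha/\gamma)$.
\end{enumerate}
Moreover, each cost is always at most $N$. For every $T\ge t_0$ and $x>0$, each of the bounds
\begin{equation}\label{eq:explicit}
N\le 2B/\gamma+Hx,\qquad C\le 2B+Hx
\end{equation}
holds with probability at least $1-\delta-2^{-x}$.
\end{theorem}

The idea of the proof is that the environment only ever runs $\pi^+$, and each reward it pays is either passed on or withheld. A policy thus falls short of $\pi^+$ by the expected amount withheld from it, and each deviation adds at least $\gamma$ to that amount on average.

For failure probability exactly $\delta$, the proof gives $N\le B/(p\gamma)$, where $p$ is the least nonzero probability with which $\pi^+$ visits a state at a given step. The constant $p$ does not depend on $T$, but it can be very small. The bounds \eqref{eq:explicit} do not involve $p$. With $x=\sqrt T$, they give the same rates at an extra failure probability of $2^{-\sqrt T}$. This extra term disappears in two common cases. If \eqref{eq:regret} is available with $\delta/2$, take $x=\log_2(2/\delta)$. If the regret bound holds for all $T\ge t_0$ on one event of probability $1-\delta$, then, by Borel--Cantelli, \eqref{eq:explicit} with $x=\sqrt T$ holds for all large $T$ almost surely on that event.

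\begin{remark}\label{rem:gap}
The original proof uses the inequality $\gamma N\le R$. This holds in expectation but can fail on a given run. Let $H=2$, let all target rewards equal $\gamma$, and let $\pi^+$ reach a state $y$ at step $2$ with probability $T^{-1/2}$. A learner that deviates only there has regret $\gamma\sqrt T$ in the poisoned MDP, yet $N=T$ with positive probability. If, with probability $\delta$, it deviates everywhere instead, then \eqref{eq:regret} still holds on the poisoned MDP while $\Prob(N\ge T)>\delta$. So, at a fixed $T$, a cost bound deduced from the regret on that MDP needs either a constant like $1/p$ or some extra failure probability.
\end{remark}

Rangi et al.\ deduce that $\sqrt T$ is the optimal order from the robust algorithm of \cite{chen}. For optimality in the worst case over MDPs, an elementary learner is enough (Appendix~\ref{app:lower}).

\begin{proposition}\label{prop:lower}
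There are an order-optimal learner, an MDP and a target policy such that the learner never selects the target action if the contamination plus the number of actions changed is at most $\sqrt T$.
\end{proposition}

\section{Reward Poisoning in Unbounded Setting}
Now the true means lie in a known interval $[-M,M]$, and any real number may be reported. Rewards are sub-Gaussian, so that $\Prob(|r-\mu|>u)\le2e^{-u^2/(2\sigma^2)}$ for $u>0$. Fix $\epsilon>0$. The attacker leaves actions alone and reports
\begin{equation}\label{eq:constant}
r_t^o(h)=\begin{cases}-K&\text{at a deviation},\\ r_t(h)&\text{otherwise},\end{cases}
\qquad K=(2H-1)M+\epsilon.
\end{equation}
A fixed penalty for deviations appears in \cite{xu} and in a remark of \cite{liu23}. Our value $-K$ is what Algorithm~1 of \cite{rangi} would report at step $1$ from its initial estimates. As there, the guarantee \eqref{eq:regret} must cover rewards of this size.

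\begin{theorem}\label{thm:unbounded}
Let the learner be order-optimal, let $\pi^+$ be any policy, and let the attacker use \eqref{eq:constant}. With probability at least $1-\delta-2/(HSAT)$, all of the following hold.
\begin{enumerate}
\item Objective \eqref{eq:objective} is achieved, and the learner selects the target action in $\Omega(T)$ steps.
\item The number of rewards changed is $\tilde O(\sqrt TH^\alpha/\epsilon)$.
\item The amount of contamination is $\tilde O\big(\sqrt TH^{\alpha+1}(\epsilon+\sqrt{\log(HSAT)})/\epsilon\big)$.
\end{enumerate}
\end{theorem}

These are the conclusions of Theorem~3 of \cite{rangi}, with $M$ and $\sigma$ treated as constants as they are there. The proof runs $\pi$ and $\pi^+$ together until the first deviation. One report of $-K$ outweighs anything that $\pi$ can gain afterwards.

\begin{remark}\label{rem:adaptive}
Algorithm~1 of \cite{rangi} computes its reports from running confidence bounds. The learner then faces no fixed MDP, so \eqref{eq:regret} does not apply, and the conclusion can fail.

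Take $S=H=1$, Gaussian rewards, a target $a_1$ and a better action $a_2$. Fix an integer $m\ge2/\delta$. The learner plays $a_2$ $m$ times, then $a_1$, then $a_2$ again. If the first $m$ rewards of $a_2$ coincide and the last one differs, it plays $a_2$ forever. Otherwise it runs UCB with failure probability $\delta/2$.\footnote{Here and in Appendix~\ref{app:lower} we use the standard fact that, on two sub-Gaussian arms with bounded means, UCB with parameter $\eta$ has regret $O(\sqrt{T\log(T/\eta)})$ with probability at least $1-\eta$; see \cite{abbasi}.}

Among $m+1$ independent, identically distributed rewards, at most one can be the sole exception to a common value, and each is equally likely to be. Without attack, the first branch thus has probability at most $1/(m+1)\le\delta/2$, so the learner is order-optimal. Algorithm~1, however, answers $a_2$ with its lower confidence bound for $a_1$ minus $\epsilon$. That bound is $-M$ until $a_1$ is played, and almost surely different afterwards. Hence the attacked learner selects the target only once.
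\end{remark}

\section{Additional Related Work}
For bandits, the attack that zeroes all non-target rewards was analyzed in \cite{bandit}. In RL, the plan of presenting a fixed poisoned MDP and invoking the learner's own guarantee is used in \cite{rakhsha} and \cite{xu}. High-probability cost bounds were derived from regret bounds, for action poisoning, in \cite{liu21}. The feasibility of reward poisoning in linear MDPs is characterized in \cite{escamilla}.

That adaptive attacks make the learner's environment non-stationary was noted in \cite{garcelon} and \cite{liu21}. The learner in Remark~\ref{rem:adaptive} uses a crude form of the homogeneity test by which \cite{wang} detect such attacks.

Our identity \eqref{eq:identity} can also be obtained from the performance difference lemma of \cite{kakade}, once the poisoned advantages have been computed. The accounting argument makes both steps unnecessary. Lemma~\ref{lem} is a standard exponential-moment bound of the kind in \cite{freedman}, and we include its proof.

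\section{Conclusion}
Under the combined attack, the learner's regret and the attacker's expected contamination are the same quantity. A learner that keeps its regret small therefore keeps the attack cheap. This one fact gives both the optimality of the target policy and the cost bounds.

\begin{thebibliography}{99}
\bibitem[Freedman, 1973]{freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6), 1973.
\end{thebibliography}

\appendix
\newpage
\noindent\textbf{\large Supplementary Material}

\section{Proof of Theorem \ref{thm:single}}\label{app:single}
Take $H=2$, states $s_1,s_2$ and actions $a_1,a_2$. Every action pays $1/4$ in $s_1$ and $1$ in $s_2$. Action $a_1$ keeps the state and $a_2$ switches it. The target always selects $a_1$, so $\tilde V_1^{\pi^+}(s_1)=1/2$. Let $\pi$ select $a_2$ at step $1$ and $a_1$ at step $2$. If only rewards are changed, then $\tilde V_1^\pi(s_1)\ge0+1$. If only actions are changed, then $\tilde V_1^\pi(s_1)\ge1/4+1/4$. In both cases \eqref{eq:objective} fails. \qed

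\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The following lemma is needed here only for the explicit bounds \eqref{eq:explicit}.

\begin{lemma}\label{lem}
Let $X_t\in[0,H]$ be determined by the first $t$ episodes, and let $x>0$. With probability at least $1-2^{-x}$, we have $\sum_tX_t\le2\sum_t\E_tX_t+Hx$.
\end{lemma}
\begin{proof}
Since $2^u\le1+u\le4^u$ on $[0,1]$, we have $\E_t\,2^{X_t/H}\le4^{\E_tX_t/H}$. Conditioning successively gives $\E\,2^{\sum_t(X_t-2\E_tX_t)/H}\le1$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under \eqref{eq:attack}, the learner faces a fixed MDP. In it, every action has the transitions of the target action, the target action pays its true reward, and all other actions pay zero. By \eqref{eq:regret}, the regret $R$ in this MDP is at most $B$ with probability at least $1-\delta$.

Run any policy $\pi$ from state $s$ at step $h$. The environment executes $\pi^+$, so the total reward it pays has mean $V_h^{\pi^+}(s)=\tilde V_h^{\pi^+}(s)$. The attacker withholds the rewards paid at deviations, and the learner receives the rest. Hence
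\begin{equation}\label{eq:identity}
\tilde V_h^{\pi^+}(s)-\tilde V_h^\pi(s)=\E[\text{reward withheld}]\ \ge\ \gamma\,\E[\text{number of deviations}].
\end{equation}
The inequality holds because each reward is drawn after the action is selected, with mean at least $\gamma$. The right side is nonnegative, and it is at least $\gamma$ if $\pi_h(s)\ne\pi_h^+(s)$. So $\pi^+$ is optimal and \eqref{eq:objective} holds. Summing \eqref{eq:identity} over episodes, with $h=1$, $s=s_t(1)$ and $\pi=\pi_t$, gives
\begin{equation}\label{eq:sum}
R=\sum_t\E_tC_t\ \ge\ \gamma\sum_t\E_tN_t.
\end{equation}
Lemma~\ref{lem}, applied to $N_t$ and to $C_t$, now gives \eqref{eq:explicit}.

For the claims with probability $1-\delta$, let $p$ be the least nonzero value of $\Prob^{\pi^+}(s_h=y\mid s_1=s)$ over all $h$, $y$ and $s$. The mean $\E_tN_t$ is the sum of these probabilities, with $s=s_t(1)$, over the pairs $(h,y)$ at which $\pi_t$ deviates. The episode visits $N_t$ such pairs, and almost surely each of them has probability at least $p$. So $\E_tN_t\ge pN_t$, and on the event $R\le B$, \eqref{eq:sum} gives
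\[
N\le B/(p\gamma)=\tilde O(\sqrt TH^\alpha/\gamma).
\]
The attacker intervenes only at deviations and changes a reward by at most $1$, so each of its three costs is at most $N$. The learner selects the target action in the other $TH-N=\Omega(T)$ steps.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Take $S=H=1$ and two actions. The learner plays $a_2$ until its total shortfall $\sum_t(1-r_t^o(1))$ exceeds $\sqrt T$. It then starts UCB with failure probability $\delta/2$.

Without attack, each play of $a_2$ has regret at most $d=1-\mu(a_2)$. If $d=0$, the first phase has no regret. Otherwise put $n=\lceil2\sqrt T/d\rceil$. The shortfall of $n$ plays has mean $nd\ge2\sqrt T$ and variance at most $nd$. By Chebyshev's inequality, it exceeds $\sqrt T$ except with probability at most $4/(nd)\le2/\sqrt T$. When it does, the first phase has regret at most $nd\le2\sqrt T+1$. So the learner is order-optimal, with $t_0=16/\delta^2$.

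Now let $a_2$ always pay $1$, and let the target $a_1$ always pay $1/2$. The shortfall of a play of $a_2$ is at most the attacker's cost in that step. If the total cost is at most $\sqrt T$, the first phase never ends. \qed

\section{Proof of Theorem \ref{thm:unbounded}}
Under \eqref{eq:constant} the learner again faces a fixed MDP, so its regret there satisfies $R\le B$ with probability at least $1-\delta$.

Run $\pi$ and $\pi^+$ in this MDP from state $s$ at step $h$. Let them share a trajectory until $\pi$ first deviates, and continue independently afterwards. Score each run by the sum of the mean rewards along it, so that its expected score is its value. Let $n$ be the number of deviations of $\pi$. If $n=0$, the scores agree. If $n\ge1$, then $\pi^+$ scores at least $-HM$ and $\pi$ scores at most $(H-1)M-nK$. The difference is then at least $nK-(2H-1)M\ge n\epsilon$. Therefore
\[
\tilde V_h^{\pi^+}(s)-\tilde V_h^\pi(s)\ \ge\ \epsilon\,\E[\text{number of deviations}].
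\]
As in Appendix~\ref{app:main}, this gives \eqref{eq:objective} and $R\ge\epsilon\sum_t\E_tN_t$. By Lemma~\ref{lem}, with probability at least $1-\delta-1/(HSAT)$,
\[
N\le 2B/\epsilon+H\log_2(HSAT),
\]
which proves claims 1 and 2.

Put $u=2\sigma\sqrt{\log(2HSAT)}$. By a union bound, all $TH$ true rewards lie within $u$ of their means, except with probability at most $2TH/(2HSAT)^2\le1/(HSAT)$. Each deviation then costs at most $K+M+u$. Hence $C\le(2HM+\epsilon+u)N$, which proves claim 3. \qed

\section{Potential Societal Impact}
The attacks studied here are already public. A simpler account of them may help in designing defenses, since it shows that a regret guarantee alone gives no protection against an attacker who presents a consistent false environment.

\end{document}
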